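# Stone's Theorem on the Infinite Past: Nearest Neighbor Forecasting of Stationary Time Series with Finite Entropy Rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the $k$ nearest neighbor forecast when two dates are compared through a geometrically discounted Euclidean distance between their whole observed histories. The series is stationary and $\mathbb R^K$ valued, with a logarithmic moment and a finite differential entropy rate. No mixing, ergodicity, Markov or continuity condition is imposed. For every bounded measurable function of the next observation, the estimator is consistent in mean for the conditional expectation given the infinite past, whenever $k\to\infty$ and $k/n\to0$. For fixed $k$, the successors of the neighbors are asymptotically independent draws from the true predictive distribution. After a random change of scale, the distances between complete histories converge to a Poisson process.

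**Key Words:** Entropy Rate, Infinite Past, Method of Analogues, Nearest Neighbors, Poisson Limit, Sequential Forecasting.

## 1 Introduction

A nearest neighbor forecast looks for the $k$ past dates that most resemble the present and averages what happened next. For independent data in a Euclidean space, Stone (1977) proved consistency with no smoothness assumption whenever $k\to\infty$ and $k/n\to0$, and Cover and Hart (1967) described the limit for a single neighbor. This paper proves both results for time series, with the entire past as the conditioning variable.

The question comes from Sancetta (2007), who built on Yakowitz (1993) to obtain nearest neighbor consistency without mixing. His data form an observable Harris recurrent chain whose transition distribution is continuous in the state, which excludes GARCH. He also suggests discounting distant lags in the metric (Example 35), using $\mathbb R^\infty$ as the state space (Appendix A) and dropping continuity (Remark 6). Harris theory cannot combine these suggestions. The histories of a time series do form a Markov chain, but this chain retains its starting point forever and is not irreducible.

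We replace recurrence and continuity by stationarity, a logarithmic moment and a finite differential entropy rate. The last condition says that each observation contains some fresh noise. It allows the predictive distribution to depend on the past in a merely measurable way.

Three bodies of work are close to ours.

* For independent data in a metric space, almost everywhere differentiation of integrals implies consistency (Cérou and Guyader, 2006, as corrected in Pestov, 2025; see also Györfi et al., 2026). Pestov shows that universal consistency requires $\sigma$-finite Nagata dimension, which Hilbert space lacks. For Gaussian measures, Preiss and Tišer (1982) obtained differentiation in measure from geometric decay of the eigenvalues. Spectral conditions are studied further in arXiv:2612.15441.
* Smoothing on the infinite past was treated by Linton and Sancetta (2009) under a smoothness condition, and by Hong and Linton (2016) under continuity and mixing. Kulkarni et al. (2002) allow arbitrary inputs but need a continuous regression function.
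* Forecasts that are consistent for all stationary ergodic processes can be built by exact matching of quantized patterns (Ornstein, 1978; Algoet, 1992; Morvai et al., 1997) or by aggregating infinitely many experts (Biau et al., 2010). These need no entropy condition, but they do not establish consistency of the nearest neighbor rule itself.

Convergence in probability of averages over balls of deterministic radius would not give our results. The nearest neighbor radius depends on the query, and Pestov (2025) shows that such convergence is then insufficient even for independent data. Moreover, the ball may contain only a few observations, and no ergodic theorem relates these to the law of the process. We deal with the first difficulty by a dimension free substitute for Stone's covering lemma (Lemmata 16 and 18). We deal with the second by integrating over the newest observation (Lemma 13).

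Section 2 defines the estimator and states the results. Section 3 gives two applications and Section 4 discusses limitations. All proofs are in the Appendix.

### 1.1 Many Time Series Models Have Finite Entropy Rate

Write $h$ for differential entropy and $\bar h:=\lim_N h(X_1,\dots,X_N)/N$.

**Example 1** *Let $X$ be a stationary solution of*
$$X_t=F(X_{t-1},X_{t-2},\dots)+\sigma(X_{t-1},X_{t-2},\dots)Z_t,$$
*where $Z_t$ is independent of the past and has finite entropy. If $F$ and $\sigma$ are measurable and $\mathbb E|\log\sigma|<\infty$, then $\bar h=h(Z_0)+\mathbb E\log\sigma$ is finite. This covers GARCH, ARCH($\infty$) and threshold models.*

**Example 2** *Add to any stationary signal an independent iid noise of finite entropy. Then $\bar h$ is at least the entropy of the noise. The signal may be chaotic, non-ergodic or of long memory.*

## 2 Conditional Estimation from the Whole History

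Let $X=(X_t)_{t\in\mathbb Z}$ take values in $\mathbb R^K$. Its history at time $t$ is $Y_t:=(X_t,X_{t-1},\dots)\in E:=(\mathbb R^K)^{\mathbb N}$, and $\mathcal F_t:=\sigma(Y_t)$. Put $Pf(Y_t):=\mathbb E[f(X_{t+1})|\mathcal F_t]$.

### 2.1 The Estimator

Given weights $a_i$, let
$$d(x,y)^2:=\sum_{i\ge0}a_i^2|x_i-y_i|^2 .$$
We observe $X_0,\dots,X_n$ and fill the unobserved past with zeros: $Y_s^0:=(X_s,\dots,X_0,0,0,\dots)$. Order the dates $0\le s<n$ by increasing $d(Y_s^0,Y_n^0)$, breaking ties in any way, and call them $s(1),s(2),\dots$. The estimator is
$$\hat P_nf:=\frac1k\sum_{j=1}^kf(X_{s(j)+1}).$$

### 2.2 Consistency

**Condition 3** *$X$ is strictly stationary, $\mathbb E\log(1+|X_0|)<\infty$ and $\bar h>-\infty$.*

**Condition 4** *$1=a_0\ge a_1\ge\dots>0$, and there is an integer $\nu\ge1$ such that $a_{i+\nu}\le a_i/2$ for all $i$.*

**Condition 5** *$k=k_n\to\infty$ and $k/n\to0$.*

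Condition 4 holds for $a_i=a^i$ with any $a\in(0,1)$.

**Theorem 6** *Under Conditions 3, 4 and 5, for every bounded measurable $f$,*
$$\mathbb E\big|\hat P_nf-Pf(Y_n)\big|\to0 .$$

### 2.3 Minimum Estimators and Sequential Forecasting

**Corollary 7** *Assume Conditions 3, 4 and 5. Let $\mathfrak F$ be the class of indicators of lower orthants, or a uniformly bounded equicontinuous family. Then*
$$\mathbb E\sup_{f\in\mathfrak F}|\hat P_nf-Pf(Y_n)|\to0 .$$
*If $\hat f_n\in\mathfrak F$ is chosen measurably from the data with $\hat P_n\hat f_n\le\inf_{\mathfrak F}\hat P_nf+1/n$, then*
$$\frac1N\sum_{n=1}^N\mathbb E\hat f_n(X_{n+1})\to\mathbb E\inf_{f\in\mathfrak F}Pf(Y_0).$$

### 2.4 A Fixed Number of Neighbors

**Theorem 8** *Assume Conditions 3 and 4 and fix $k$. For all bounded measurable $\varphi,f_1,\dots,f_k$,*
$$\mathbb E\Big[\varphi(Y_n)\prod_{j=1}^kf_j(X_{s(j)+1})\Big]\to\mathbb E\Big[\varphi(Y_0)\prod_{j=1}^kPf_j(Y_0)\Big].$$

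Under Condition 3, the mutual information between $X_0$ and $Y_{-1}$ is $h(X_0)-\bar h<\infty$. Hence $X_0$ has a conditional density $p(\cdot|Y_{-1})$. Let $\omega_K$ be the volume of the unit ball of $\mathbb R^K$, and define
$$d_-(s,t)^2:=\sum_{i\ge1}a_i^2|X_{s-i}-X_{t-i}|^2,\qquad M_n(r):=\omega_K\sum_{s=0}^{n-1}\big(r^2-d_-(s,n)^2\big)_+^{K/2}.$$
The $s$-th term of $M_n(r)$ is the volume of the set of values of $X_n$ that would put $Y_n$ within distance $r$ of $Y_s$.

**Theorem 9** *Under Conditions 3 and 4, the point process on $[0,\infty)$ with points*
$$p(X_n|Y_{n-1})\,M_n\big(d(Y_s,Y_n)\big),\qquad0\le s<n,$$
*converges in distribution to a Poisson process of unit rate.*

## 3 Applications

Assume Conditions 3 and 4, with $K=1$.

**Example 10** *Suppose the conditional $u$ quantile of $X_1$ given $Y_0$ is a.s. unique, where $u\in(0,1)$. Under Condition 5, Corollary 7 shows that the sample $u$ quantile of the $k$ successors estimates the conditional quantile of $X_{n+1}$ consistently in probability. For a GARCH process, this gives the conditional value at risk without estimating the volatility.*

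**Example 11** *The method of analogues (Lorenz, 1969) uses very few neighbors. Let $X$ be bounded, fix $k$, and let $\hat X_{n+1}$ be the mean of the $k$ successors. Expanding the square and applying Theorem 8 gives*
$$\mathbb E|X_{n+1}-\hat X_{n+1}|^2\to(1+1/k)\,\mathbb E\,\mathrm{Var}(X_1|Y_0).$$
*Thus the best single analogue has, in the limit, exactly twice the error of the optimal forecast from the infinite past.*

## 4 Discussion

Convergence in Theorem 6 cannot be almost sure throughout Condition 3. No forecast is almost surely consistent for all binary ergodic processes (Bailey, 1976), and adding independent uniform noise on $[0,1/2]$ brings any such process under Condition 3.

The results give no rates and concern bounded functions. They require stationarity, so they complement the results of Sancetta (2007) on null recurrent chains and do not contain them. The proof uses the Euclidean form of $d$. We do not prove that Conditions 3 and 4 are necessary.

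## A Proofs

Conditions 3 and 4 hold throughout. Constants $c,C$ do not depend on $n$, and "w.h.p." means with probability tending to one. The main step is the next result, proved in A.2. It says that dates of a rare type receive a negligible share of $M_n$.

**Proposition 12** *Let $m=m_n$ satisfy $\inf m_n>0$ and $m/n\to0$, and let $R$ solve $M_n(R)=m$.*

*i. There are constants $\bar R=\bar R_n\to0$ such that $\bar R^K\log^3n=o(m)$ and $R\le\bar R$ w.h.p.*

*ii. For each $n$, let $(A_s)_{s\in\mathbb Z}$ be the time shifts of an event determined by $X$. If $\Pr(A_0)\to0$ as $n\to\infty$, then*
$$M_n^A(R):=\omega_K\sum_{s=0}^{n-1}\big(R^2-d_-(s,n)^2\big)_+^{K/2}I_{A_s}=o_p(m).$$

### A.1 Proof of Theorems 6, 8 and 9

All three follow from one limit. Its proof adapts the compensator approach to Poisson convergence (e.g. Brown, 1978).

**Lemma 13** *Let $k=k_n\ge1$ with $k/n\to0$. Fix $0<t_1<\dots<t_J$ and bounded measurable $g_j$ such that $g(t,x):=\sum_jI\{t<t_j\}g_j(x)$ takes values in $[0,1/2]$. Put*
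$$t(s):=M_n(d(Y_s,Y_n))/k,\qquad\lambda(Y_n):=p(X_n|Y_{n-1})\sum_jt_jPg_j(Y_n).$$
*For every bounded measurable $\varphi$,*
$$\mathbb E\Big[\varphi(Y_n)\prod_{s=0}^{n-1}\Big(1-\frac{g(t(s),X_{s+1})}k\Big)\Big]\to\mathbb E\big[\varphi(Y_0)e^{-\lambda(Y_0)}\big].$$
*The same holds with $t^0(s):=M_n(d(Y_s^0,Y_n^0))/k$ in place of $t(s)$.*

**Proof.** If $\Delta_n(\cdot)\ge0$ is $\mathcal F_{n-1}$ measurable, then $\mathbb E[\Delta_n(X_n)/p(X_n|Y_{n-1})|\mathcal F_{n-1}]\le\int\Delta_n$. Hence
$$\int\Delta_n\xrightarrow{p}0\quad\text{implies}\quad\Delta_n(X_n)\xrightarrow{p}0.\tag{1}$$

Let $R_j$ solve $M_n(R_j)=t_jk$, and take $\bar R$ from Proposition 12 with $m=t_Jk$. Since $|X_n-X_{n-1}|>\bar R$ w.h.p., we may omit $s=n-1$. For deterministic parameters $y=(y_i)_{i\ge1}$ and $r_1\le\dots\le r_J\le\bar R$, define
$$\rho_{sj}:=\Big(r_j^2-\sum_{i\ge1}a_i^2|X_{s-i}-y_i|^2\Big)_+^{1/2},\qquad w_s:=\omega_K\rho_{sJ}^K/k,$$
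$$H_s(x):=\frac1k\sum_jI\{|x-X_s|<\rho_{sj}\}g_j(X_{s+1}),\qquad\tilde H_s(x):=\mathbb E[H_s(x)|\mathcal F_{s-1}].$$
Both functions take values in $[0,1/2]$ and have integral at most $w_s$, which is $\mathcal F_{s-1}$ measurable. Substitute the actual parameters $y_i=X_{n-i}$, $r_j=R_j$ into these formulas. The product in the lemma is then $\prod_s(1-H_s(X_n))$, and $\sum_sw_s=t_J$.

*Limit of the compensator.* We claim that, at the actual parameters,
$$\int\Big|\sum_s\tilde H_s(x)-\lambda(x,Y_{n-1})\Big|dx\xrightarrow{p}0,\tag{2}$$
$$\sum_s\int\big[\tilde H_s^2+(H_{s-1}+\tilde H_{s-1})(H_s+\tilde H_s)\big]\xrightarrow{p}0.\tag{3}$$
Put $\pi_j(x|y):=p(x|y)Pg_j(x,y)$. Then $\tilde H_s(x)$ is $k^{-1}$ times the sum over $j$ of the integrals of $\pi_j(\cdot|Y_{s-1})$ over the ball of center $x$ and radius $\rho_{sj}$. By Lusin's theorem, $y\mapsto\pi_j(\cdot|y)\in L_1$ is continuous on compact subsets of $E$, in the product topology, of probability arbitrarily near one. Translations are equicontinuous on compact subsets of $L_1$. Letting these sets grow slowly, we obtain $E_n$ with $\Pr(Y_0\in E_n)\to1$ such that
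$$\|\pi_j(\cdot+v|Y_{s-1})-\pi_j(\cdot|Y_{n-1})\|_1=o(1)$$
uniformly over $|v|\le\bar R$, $d_-(s,n)\le\bar R$ and $Y_{s-1},Y_{n-1}\in E_n$. Proposition 12 disposes of the dates with $Y_{s-1}\notin E_n$. As $\sum_s\omega_K\rho_{sj}^K=t_jk$, (2) follows.

For (3), let $c_s:=\sup_x\Pr(|X_s-x|\le\bar R|\mathcal F_{s-1})$, so that $\tilde H_s\le c_s$. The sum in (3) is at most
$$C\sum_sw_s\big(c_{s-1}+c_s+c_{s+1}+I\{|X_s-X_{s-1}|\le2\bar R\}\big).$$
The bracket is bounded, stationary in $s$, and tends to zero in probability. Proposition 12 therefore gives (3).

*Changing the parameters.* If the radii and the distances $d_-(s,n)$ change by $O(n^{-6})$, then each $\rho_{sj}^K$ changes by $O(n^{-3})$. This affects neither (2), nor (3), nor, by (1), the limit in the lemma.

The logarithmic moment gives $\sup_{i\ge1}2^{-i/(2\nu)}|X_{-i}|<\infty$ a.s. So w.h.p. padding with zeros changes $d_-(s,n)$ by less than $n^{-6}$ for all $s\ge\log^2n$. The earlier dates contribute $O(\bar R^K\log^2n/k)=o(1)$ to $\sum_s\int H_s$. This reduces the assertion about $t^0$ to the one about $t$.

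Also, $|X_{n-i}|\le n2^{i/(2\nu)}$ for all $i$ w.h.p. Rounding the first $C\log n$ coordinates of $y$ and the radii, we may therefore move the actual parameters into a deterministic net of cardinality $\exp(O(\log^2n))$.

*A product martingale.* Fix $C_0>1$. For deterministic parameters let
$$\zeta_s:=I\Big\{\sum_{i\le s}\tilde H_i\le C_0\Big\}\frac{\tilde H_s-H_s}{1-\tilde H_s},\qquad G_s:=\prod_{0\le i<s}(1+\zeta_i),$$
with $\zeta_{-1}=0$ and $G_{-1}=1$. Then $0\le G_s\le e^{2C_0}$ and
$$G_{n-1}-1=\sum_sG_{s-1}\zeta_s+\sum_sG_{s-1}\zeta_{s-1}\zeta_s.$$
Let $\Phi$ be a fixed bounded function. The variable $\int\Phi G_{s-1}\zeta_s$ is $\mathcal F_{s+1}$ measurable, has mean zero given $\mathcal F_{s-1}$, and is bounded by $Cw_s$. Moreover $w_s\le C\bar R^K/k$. Azuma's inequality with predictable bounds, applied separately to even and odd $s$, gives
$$\Pr\Big(\Big|\sum_s\int\Phi G_{s-1}\zeta_s\Big|>\eta,\ \sum_sw_s\le2t_J\Big)\le4\exp(-c\eta^2k/\bar R^K).$$
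Since $k/\bar R^K\ge\log^3n$ eventually, the sum of these bounds over the net tends to zero. With (3), this shows that at the rounded actual parameters
$$\int\Phi\,(G_{n-1}-1)\xrightarrow{p}0.\tag{4}$$

Where $\sum_s\tilde H_s\le C_0$, we have $\prod_s(1-H_s)=G_{n-1}\prod_s(1-\tilde H_s)$. The last product is within $\sum_s\tilde H_s^2$ of $\exp(-\sum_s\tilde H_s)$. By (1)–(3), the expectation in the lemma, restricted to $\lambda(Y_n)<C_0-1$, equals $\mathbb E\int\Phi_nG_{n-1}+o(1)$, where
$$\Phi_n(x):=\big[\varphi e^{-\lambda}I\{\lambda<C_0-1\}\big](x,Y_{n-1})\,p(x|Y_{n-1}).$$
The law of $\Phi_n$ in $L_1$ does not depend on $n$. So $\Phi_n$ can be approximated in mean, uniformly in $n$, using finitely many fixed bounded functions. By (4) and boundedness of $G_{n-1}$, we may replace $G_{n-1}$ by one. Finally let $C_0\to\infty$. ■

**Proof of Theorem 6.** We may assume $0\le f\le1/4$. Put $p_n:=p(X_n|Y_{n-1})$ and
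$$\Xi_tf:=k^{-1}\sum_sI\{t^0(s)<t\}f(X_{s+1}).$$
For $J=1$, $t_1=t$ and $g_1=f$, the product in Lemma 13 is $e^{-\Xi_tf}+O(1/k)$. Apply the lemma to $f$ with $\varphi=e^{-\lambda}$, and to $2f$ with $\varphi=1$. This gives $\mathbb E(e^{-\Xi_tf}-e^{-\lambda(Y_n)})^2\to0$, so
$$\Xi_tf-tp_nPf(Y_n)\xrightarrow{p}0.$$
In particular $\Xi_t1-tp_n\xrightarrow{p}0$.

The set $\{s:t^0(s)<t\}$ contains, or is contained in, the set of the $k$ neighbors. Therefore $|\hat P_nf-\Xi_tf|\le|1-\Xi_t1|$, and
$$|\hat P_nf-Pf(Y_n)|\le2|1-tp_n|+o_p(1).$$
The law of $p_n$ is fixed and carried by $(0,\infty)$. Minimizing over a large finite set of values of $t$ gives convergence in probability, and hence in mean. ■

**Proof of Theorems 8 and 9.** Use Lemma 13 with $k=1$, $\varphi\ge0$ and $\mathbb E\varphi(Y_0)=1$. Mark each date $s$ with the cell containing $X_{s+1}$ in a finite measurable partition of $\mathbb R^K$. Under the probability $\varphi(Y_n)\,d\Pr$, the lemma gives convergence of the joint generating functions of the counts in intervals and cells, for arguments in $[1/2,1]$.

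Hence the marked point process, based on either $t$ or $t^0$, converges in distribution. Given $Y_0$, its limit is a Poisson process of rate $p(X_0|Y_{-1})$ with independent marks drawn from the predictive distribution. Multiplying the points by the rate gives Theorem 9. The limit has infinitely many points, all distinct, so the marks of the first $k$ points also converge. This proves Theorem 8 for simple $f_j$, and uniform approximation gives the general case. ■

### A.2 Proof of Proposition 12

We compare $M_n$ with a Gaussian smoothing of the law of a randomly dated history. This law is taken conditionally on a subsample. The subsample is large enough to reproduce $M_n$, but too small to alter the entropy rate.

Let $\xi$ denote a standard normal vector and $\gamma_u$ the density of $\sqrt u\,\xi$. Besides the basic rules for entropy (Cover and Thomas, 2006), we use three standard facts.

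* (F1) If $\mathbb Ee^{-\Psi}\le1$, then $\mathbb E|\Psi|\le\mathbb E\Psi+2$.
* (F2) For a density $p$ of finite entropy, $\int|\nabla(p*\gamma_u)|^2/(p*\gamma_u)\le2[h(p*\gamma_u)-h(p)]/u$. This is de Bruijn's identity combined with monotonicity of Fisher information.
* (F3) $\log(p*\gamma_u)(z)+|z|^2/(2u)$ is convex.

Let $\varpi$ be the density on $\mathbb R^K$ proportional to $(1+|x|)^{-K-1}$.

**Scaling.** Define $\varepsilon\to0$ by $\prod_{i\ge0}\min(1,\varepsilon/a_i)^K=m/n$. Put
$$L:=\#\{i\ge1:a_i>\varepsilon\},\quad D:=KL,\quad\sigma_i:=\varepsilon/a_i,\quad V:=\prod_{i=1}^L\sigma_i^{-K}=n\varepsilon^K/m.$$
Then $D\to\infty$, $D\le C\log(1/\varepsilon)=O(\log n)$ and $\log(n/m)\le C\log^2(1/\varepsilon)$. Set $\bar R:=\varepsilon D\to0$. Considering $m\ge\sqrt n$ and $m<\sqrt n$ separately shows that $\bar R^K\log^3n=o(m)$.

Let $W_s:=(X_{s-i}/\sigma_i)_{i=1}^L\in\mathbb R^D$ and $\tau_s:=\sum_{j\ge0}4^{-\lfloor j/\nu\rfloor}|X_{s-L-1-j}|^2$. Then
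$$|W_s-W_t|^2\le d_-(s,t)^2/\varepsilon^2\le|W_s-W_t|^2+2\tau_s+2\tau_t.\tag{5}$$
The variable $\tau_s$ is a.s. finite and its law does not depend on $n$. Fix a large $\tau$, and give date $s$ the mark $\mu_s:=(I_{A_s},I\{\tau_s\le\tau\})$.

**The subsample.** Let $u_*$ be the largest power of $1/4$ not exceeding $D^{-6}$, and let $[W_s]$ be $W_s$ rounded to the lattice $\sqrt{u_*}\,\mathbb Z^D$. Take iid Bernoulli variables $\chi_s$ of mean $\sqrt\varepsilon$, independent of $X$, and set
$$\Theta:=(\chi_s,\ \chi_s[W_s],\ \chi_s\mu_s)_{1\le s\le2n}.$$
By the logarithmic moment, $[W_s]$ has Shannon entropy $O(\log^2(1/\varepsilon))$. So $\Theta$ has Shannon entropy $H(\Theta)=o(n)$.

**Smoothing.** Let $T$ be uniform on $\{1,\dots,2n\}$, and let $B^s$, $s\in\mathbb Z$, be Brownian motions in $\mathbb R^K$. These are independent of each other and of $(X,\Theta)$. Put
$$Z_u:=\big((X_{T-i}+B^{T-i}(u\sigma_i^2))/\sigma_i\big)_{i=1}^L,\qquad Z_*:=Z_{u_*}.$$
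Thus $Z$ is a Brownian motion started at $W_T$. Let $q_u$ be the density of $Z_u$ given $\Theta$, and put $q^*:=q_1(Z_1)$. We use the sets of dates
$$\mathcal A:=\{1\le s\le2n:A_s\text{ occurs}\},\qquad\mathcal S_t:=\{n<s\le t:\tau_s\le\tau\}.$$
For such a set $\mathcal S$, let $q_{\mathcal S,u}$ be the density of $\Pr(Z_u\in\cdot\,,T\in\mathcal S|\Theta)$. The symbol $q_{\mathcal S_T,u}$ means $q_{\mathcal S_t,u}$ evaluated at $t=T$.

#### A.2.1 Consequences of Finite Entropy

**Lemma 14** *i. Fix $U\ge1$. Let $\mathcal C$ consist of $\Theta$ and any function of $(T,\mu_T)$. For $u_*\le u'<u\le U$,*
$$h(Z_u|\mathcal C)-h(Z_{u'}|\mathcal C)\le C(1+\log(u/u')).$$
*ii. For fixed $u>0$, $\log(q_u(Z_u)/q^*)=O_p(1)$. Moreover,*
$$\max\{u^{1/60}q_u(Z_u):u=4^{-j}\in[u_*,1]\}=O_p(q^*).$$
*iii. $\log(Vq^*)=O_p(D)$.*

**Proof.** Let $e(u)$ be the entropy rate of $(X_s+B^s(u))_s$ minus $\bar h$. Then $e(u)\to0$ as $u\downarrow0$. Indeed, the rate is the infimum of the normalized block entropies. Each of these is upper semicontinuous at $u=0$, by the logarithmic moment and lower semicontinuity of relative entropy with respect to products of $\varpi$.

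*One filtration for all dates.* Take $u_0\in[u_*,U]$ and $\mathcal I:=\{1-L,\dots,2n-1\}$. For $s\in\mathcal I$, put
$$v(t,s):=\begin{cases}u_0,&t-s>L,\\u_0\sigma_{t-s}^2,&1\le t-s\le L,\\u_*\sigma_1^2,&t-s\le0.\end{cases}$$
Let $\mathcal G_t$ be generated by $\Theta$ and the variables $X_s+B^s(v)$ with $v\ge v(t,s)$. These sigma algebras grow as $t$ decreases. Given $T=t$, $Z_{u_0}$ is $\mathcal G_t$ measurable. By Condition 4, $Z_u$ is $\mathcal G_{t-j\nu}$ measurable when $u\ge\max(4^{-j}u_0,u_*)$.

Define a law $Q$ as follows. The variable $\Theta$ and the paths for $v\ge u_0$ keep their true joint law. As $v$ decreases from $u_0$ to $u_*\sigma_1^2$, the paths continue as independent Brownian motions. Under both laws, the paths between these two levels are Brownian bridges given their endpoints. So the likelihood ratio of the true law to $Q$ is the ratio of the densities, given $\Theta$, of the observations at the two levels.

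Let $\mathcal L_t$ be the likelihood ratio on $\mathcal G_t$, and put $\Delta_t:=\log(\mathcal L_{t-1}/\mathcal L_t)$. Then $\mathbb E\Delta_t\ge0$, at most $2n+2L$ of the $\Delta_t$ are nonzero, and
$$\begin{aligned}\sum_t\mathbb E\Delta_t&=h(X_{\mathcal I}+\sqrt{u_0}\,\xi|\Theta)-h(X_{\mathcal I}+\sqrt{u_*}\,\sigma_1\xi|\Theta)\\&\le h(X_{\mathcal I}+\sqrt{u_0}\,\xi)-|\mathcal I|\bar h+H(\Theta).\end{aligned}\tag{6}$$
This is at most $Cn$ uniformly in $u_0\le U$. For fixed $u_0$ it is at most $2n(e(u_0)+o(1))$.

Let $f_u$ be the density of $Z_u$ given either $\Theta$ or $(\Theta,T)$. Since $f_u*\gamma_{u_0-u}=f_{u_0}$, a change of measure to $Q$ gives
$$\mathbb E\Big[\frac{f_u(Z_u)}{f_{u_0}(Z_{u_0})}\,\frac{\mathcal L_T}{\mathcal L_{T-j\nu}}\Big]=1,\qquad\max(4^{-j}u_0,u_*)\le u\le u_0.\tag{7}$$

*Part i.* Take $j=1$ in (7). Jensen's inequality and (6) give
$$h(Z_{u_0}|\Theta,T)-h(Z_u|\Theta,T)\le\frac\nu{2n}\sum_t\mathbb E\Delta_t\le C.$$
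Summing over scales proves the claim for $\mathcal C=(\Theta,T)$. In general, the entropy difference is the mutual information between $Z_u-Z_{u'}$ and $(Z_u,\mathcal C)$. Adjoining $\mu_T$ adds at most $\log4$ to it, and passing to a smaller $\mathcal C$ can only reduce it.

*Part ii.* For $u'<u$,
$$\mathbb E[q_u(Z_u)/q_{u'}(Z_{u'})\,|\,\Theta,Z_u]=1.\tag{8}$$
The first claim follows from (8), part i and (F1).

For the second, let $u_0$ be a small fixed power of $1/4$. Pinsker's inequality gives $\mathbb E(\Delta_t)_+\le\mathbb E\Delta_t+(\mathbb E\Delta_t)^{1/2}$. Apply the Hardy–Littlewood maximal inequality on $\mathbb Z$ to the sequence $(\Delta_t)_+$. By (6), the event
$$G:=\{\mathcal L_{T-i}/\mathcal L_T\le4^{i/(120\nu)}\text{ for all }i\ge1\}$$
fails with probability at most $C(e(u_0)+\sqrt{e(u_0)})+o(1)$. For $u=4^{-j}u_0\ge u_*$, (7) gives
$$\Pr\big(G,\ q_u(Z_u)>x\,4^{j/60}q_{u_0}(Z_{u_0})\big)\le4^{-j/120}/x.$$
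Sum over $j$, choosing first $u_0$ small and then $x$ large. The first claim covers the finitely many scales $u\ge u_0$.

*Part iii.* Group the dates by their residue modulo $L$. Within a group, the blocks $(X_{t-1},\dots,X_{t-L})$ are disjoint and adjacent. Subadditivity then gives
$$h(X_{T-1},\dots,X_{T-L}|\Theta,T)\ge L\big(\bar h-H(\Theta)/(2n)\big).$$
Now $Vq^*$ is the density given $\Theta$, at its realized value, of this block plus Gaussian noise with variances at most one. Hence $\mathbb E\log(Vq^*)\le CL$. Let $\Pi$ be the product of $\varpi$ over the $L$ noisy observations. Then $\mathbb E|\log\Pi|\le CL$, and (F1) applies to $\log(Vq^*/\Pi)$. ■

For any $\Theta$ measurable function $\Delta\ge0$ we have $\mathbb E[\Delta(Z_*)/q_{u_*}(Z_*)]=\mathbb E\int\Delta$. Since $u_*^{-1/60}\le CD^{1/10}$, part ii shows that
$$\mathbb E\int\Delta=O(D^{-1/9})\quad\text{implies}\quad\Delta(Z_*)=o_p(q^*).\tag{9}$$

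The next proof follows the usual argument for Sobolev trace inequalities.

**Lemma 15** *We have $q_1(Z_*)=O_p(q^*)$. For fixed $U>1$,*
$$\sup_{1/U\le u\le U}q_{\mathcal A,u}(Z_*)=o_p(q^*).$$

**Proof.** Put $\alpha:=\Pr(A_0)$, $g(u,z):=q_{\mathcal A,u}(z)^{1/2}$ and $F(z):=\sup_{1/U\le u\le U}g(u,z)$. Lemma 14 i and (F2) give $\mathbb E\int|\nabla_zg|^2dz\le C$ for $1/(2U)\le u\le U$. The heat equation can be written
$$\partial_uq_{\mathcal A,u}=\tfrac12\sum_i\partial_i\gamma_{u/2}*\partial_iq_{\mathcal A,u/2}.$$
So, by Cauchy–Schwarz,
$$\int\frac{(\partial_uq_{\mathcal A,u})^2}{q_{\mathcal A,u}}\le\frac1{2u}\int\frac{|\nabla q_{\mathcal A,u/2}|^2}{q_{\mathcal A,u/2}}.$$
Thus $\mathbb E\int|\partial_ug|^2dz\le C$ on $[1/U,U]$.

On this interval, any smooth $\phi$ satisfies $\sup\phi^2\le C\|\phi\|_2(\|\phi\|_2+\|\phi'\|_2)$. Apply this to $g(\cdot,z)$ and to $g(\cdot,z+\sqrt v\,\xi)-g(\cdot,z)$, and integrate. For $v\le1$ we obtain
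$$\mathbb E\int F^2\le C\sqrt\alpha,\qquad\mathbb E\int|F(z+\sqrt v\,\xi)-F(z)|^2dz\le C\sqrt v.$$

Let $G$ be the event that the maximum in Lemma 14 ii is at most $xq^*$. Let $\|\cdot\|$ be the $L_2$ norm for the measure $I_G\,d\Pr/q^*$. On $G$, $1/q^*\le xu^{-1/60}/q_u(Z_u)$ at every scale $u=4^{-i}\in[u_*,1]$. Telescoping along these scales gives, for fixed $j$,
$$\begin{aligned}\|F(Z_*)\|&\le\|F(Z_{4^{-j}})\|+\sum_{i>j,\ 4^{-i}\ge u_*}\|F(Z_{4^{-i}})-F(Z_{4^{1-i}})\|\\&\le C\sqrt x\Big(4^{j/120}\alpha^{1/4}+\sum_{i>j}4^{i/120-i/4}\Big).\end{aligned}$$
Let $n$, $j$ and $x$ tend to infinity, in that order, to get the second claim. The same bound with all dates in place of $\mathcal A$, and $\alpha=1$, gives the first. ■

#### A.2.2 The Random Radius

Let $\mathrm{vol}(\rho)$ be the volume of a ball of radius $\rho$ in $\mathbb R^{D+K}$. Define levels and radii by
$$\ell(z):=\big\lfloor-\log\big(V\,\mathrm{vol}(\sqrt D)\,q_1(z)\big)\big\rfloor,\qquad\ell_*:=\ell(Z_*),\qquad\rho_\ell:=\sqrt D\,e^{\ell/(D+K)},$$
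and put
$$S_\ell:=\{z:\ell(z)=\ell,\ |\nabla\log q_1(z)|\le D^{1/4}\}.$$
These sets are disjoint and $\Theta$ measurable. For every integer $j$,
$$e^{j-1}<V\,\mathrm{vol}(\rho_{\ell+j})\,q_1(z)\le e^j,\qquad z\in S_\ell.\tag{10}$$

Fix $\Gamma\ge1$ and an integer $j\ge0$, and set $U:=100e^{2\Gamma}$. Sums and counts over $\ell$ are restricted to $|\ell|\le\Gamma D$. Constants may depend on $\Gamma$ and $j$ unless stated otherwise. Part ii of the next lemma replaces Stone's covering lemma.

**Lemma 16** *i. $\log(q_1(Z_*)/q^*)=O_p(1)$, $\ell_*=O_p(D)$, and $Z_*\in S_{\ell_*}$ w.h.p.*

*ii. For large $n$, if points $z_\ell$ satisfy $|z_\ell-z_{\ell'}|\le2|\rho_{\ell+j}-\rho_{\ell'+j}|$, then $z_\ell\in S_\ell$ for at most $C$ values of $\ell$.*

**Proof.** With $u':=(1+u_*)/2$, we have $q_1(Z_*)=\mathbb E[q_{u'}(Z_{u'})|\Theta,Z_*]$. Markov's inequality and (8) give $q^*=O_p(q_1(Z_*))$, and Lemma 15 gives the reverse bound. Since $\log\mathrm{vol}(\sqrt D)=O(D)$, Lemma 14 iii gives $\ell_*=O_p(D)$. By (F2) and Lemma 14 i, the function $q_1I\{|\nabla\log q_1|>D^{1/4}\}$ has expected integral $O(D^{-1/2})$. Now (9) completes part i.

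Suppose $z_\ell\in S_\ell$ and $z_{\ell'}\in S_{\ell'}$, and put $x:=|\ell-\ell'|$. Then $|z_\ell-z_{\ell'}|\le Cx/\sqrt D$. Applying (F3) at both points,
$$x-1\le|\log q_1(z_\ell)-\log q_1(z_{\ell'})|\le CD^{-1/4}x+Cx^2/D.$$
So either $x\le1$ or $x\ge cD$. As $|\ell|\le\Gamma D$, part ii follows. ■

The next lemma shows that a non-negligible part of the mass near the query comes from earlier dates.

**Lemma 17** *Let $u_\ell\in[1/U,U]$ be deterministic. For every $\eta>0$ there is $c>0$, not depending on $j$ or on the $u_\ell$, such that*
$$\limsup_n\Pr\big(T\in\mathcal S_{2n},\ |\ell_*|\le\Gamma D,\ q_{\mathcal S_T,u_{\ell_*}}(Z_*)<c\,q_1(Z_*)\big)\le\eta.$$

**Proof.** For $u<U$, the function $t\mapsto q_{\mathcal S_t,u}(Z_u)/q_u(Z_u)$ is the sub-distribution function of $T$ on $\{T\in\mathcal S_{2n}\}$, given $(\Theta,Z_u,Z_U)$. The conditional probability that $T\in\mathcal S_{2n}$ and that its value at $T$ is at most $x$ is therefore at most $x$. Together with (8), this gives
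$$\Pr\big(T\in\mathcal S_{2n},\ q_{\mathcal S_T,u}(Z_u)\le x^2q_U(Z_U)\,\big|\,\Theta,Z_U\big)\le2x.\tag{11}$$

Put $u'_\ell:=(u_\ell+u_*)/2$ and $\zeta_\ell:=q_{\mathcal S_T,u'_\ell}(Z_{u'_\ell})$. Define $\ell'$ like $\ell_*$, with $q_U(Z_U)$ in place of $q_1(Z_*)$. It is a function of $(\Theta,Z_U)$, so (11) applies to $\zeta_{\ell'+i}$ for each fixed $i$, on $\{|\ell'+i|\le\Gamma D\}$. By Lemmata 14 ii and 16 i, $\ell_*-\ell'=O_p(1)$. A union bound over a bounded range of $i$ gives $q_1(Z_*)=O_p(\zeta_{\ell_*})$ on $\{T\in\mathcal S_{2n},|\ell_*|\le\Gamma D\}$. Finally,
$$\mathbb E[\zeta_{\ell_*}|X,\Theta,T,Z_*]=q_{\mathcal S_T,u_{\ell_*}}(Z_*),$$
and Markov's inequality concludes. None of these bounds depends on the $u_\ell$. ■

#### A.2.3 From Gaussian Weights to Sample Counts

Define the probability density
$$\psi_\rho(z):=\omega_K(\rho^2-|z|^2)_+^{K/2}/\mathrm{vol}(\rho),\qquad z\in\mathbb R^D.$$
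Let $\kappa_\rho$ be the uniform density on the ball of radius $\rho$ in $\mathbb R^D$. Then $\psi_\rho=\mathbb E\kappa_{\beta\rho}$, where $\beta^2$ has the Beta$(D/2+1,K/2)$ law. In particular $\int|\nabla\psi_\rho|\le CD/\rho$.

Write $r_\ell:=\rho_{\ell+j}$ and $\delta:=D^{-3/4}$. The comparison of balls with heat kernels in high dimension goes back to Stein and Strömberg (1983). We need a version in which the radius varies with the center.

**Lemma 18** *Let $W$ have a smooth positive density $p$ on $\mathbb R^D$ with finite entropy, and put $F:=h(W+\sqrt U\xi)-h(W)$. If disjoint sets $S_\ell$ have the property in Lemma 16 ii, then*
$$\sum_\ell\int_{S_\ell}\big|p*\psi_{r_\ell}-p*\gamma_{\delta+r_\ell^2/D}\big|\le CD^{-1/8}\log D\,\sqrt{F+\log D}.$$

**Proof.** Let $\theta$ be uniform on the unit sphere and independent of $W$.

*Control along rays.* Let $u$ be uniform on $[1/U,U]$, independently of everything else, and let $\bar q$ be the density of $W+\sqrt u\,\xi$. Rounding $u$ to multiples of $1/D$ shows that its mutual information with $\sqrt u\,\xi$ is $O(\log D)$. Hence $h(\bar q)-h(p)\le F+C\log D$.

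Put $\Psi(\rho):=\log[p(W)/\bar q(W+\rho\theta)]$. The variable $\sqrt u\,|\xi|$ has density at least $c/\sqrt D$ on $\mathcal J:=[e^{-\Gamma}\sqrt D/3,\ 2e^\Gamma\sqrt D]$. So (F1) gives
$$\mathbb E\int_{\mathcal J}|\Psi|\le C\sqrt D\,(F+\log D).$$
Mixtures of log-convex functions are log-convex, so by (F3) the function $\Psi(\rho)-U\rho^2/2$ is concave. Thus $\Psi(\rho)\le2\Psi(\rho+t)-\Psi(\rho+2t)+Ut^2$. Integrating over $t\in[0,1]$ gives, for $b\in[1/2,1]$,
$$\mathbb E\max_\ell\Psi(br_\ell)_+\le C\sqrt D\,(F+\log D).\tag{12}$$

*Control over the gradient.* The divergence theorem gives $\nabla(p*\kappa_\rho)(z)=-(D/\rho)\mathbb E[\theta p(z-\rho\theta)]$. So there is a field of unit vectors $\mathbf e$ such that, with $Z:=W+\rho\theta$ and $x:=\sqrt D\,|\theta\cdot\mathbf e(Z)|$,
$$\int_S|\nabla(p*\kappa_\rho)|\le C\,\mathbb E[x\,I\{Z\in S\}],\qquad\rho\in\mathcal J.$$
We have $x\le2\sqrt{\Psi(\rho)_+}+xe^{x^2/4-\Psi(\rho)}$. Under the probability $e^{-\Psi(\rho)}d\Pr$, the vector $Z$ has density $\bar q$ and is independent of $\theta$. Projections of $\sqrt D\,\theta$ are sub-Gaussian with variance factor one, so the second term contributes at most $C\int_S\bar q$.

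Take $\rho=br_\ell$ and $S=S_\ell+y$, and sum over $\ell$. For given $(W,\theta)$, at most $C$ of the events $\{W+br_\ell\theta\in S_\ell+y\}$ occur. Now use (12) and average over $b=\beta$. The range $\beta<1/2$ makes an exponentially small contribution. Uniformly in $y\in\mathbb R^D$, we obtain
$$\sum_\ell\int_{S_\ell+y}|\nabla(p*\psi_{r_\ell})|\le CD^{1/4}\sqrt{F+\log D}.\tag{13}$$

*Adding a little noise.* Put $p_\delta:=p*\gamma_\delta$. Then
$$\sum_\ell\int_{S_\ell}|(p_\delta-p)*\psi_{r_\ell}|\le\sqrt\delta\int_0^1\mathbb E\sum_\ell\int_{S_\ell+t\sqrt\delta\xi}|\xi\cdot\nabla(p*\psi_{r_\ell})|\,dz\,dt.$$
Use $|\xi\cdot v|\le|v|\log D+|\xi\cdot v|I\{|\xi\cdot v|>|v|\log D\}$. By (13), the first term contributes at most $C\sqrt\delta\,D^{1/4}\log D\sqrt{F+\log D}$. The second, even integrated over all of $\mathbb R^D$ for every $\ell$, is smaller than any power of $1/D$.

*Changing the radial law.* The densities $\psi_r$ and $\gamma_{r^2/D}$ are those of $rb_1\theta$ and $rb_2\theta$, where $b_1\le1$, $\mathbb E(1-b_1)\le C/D$ and $b_2=|\xi|/\sqrt D$. For $b\ge0$,
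$$\sum_\ell\int_{S_\ell}\big|\partial_b\mathbb Ep_\delta(z-br_\ell\theta)\big|dz\le C\sqrt D\int\mathbb E\big[|\theta\cdot\nabla p_\delta(w)|\,\#\{\ell:w+br_\ell\theta\in S_\ell\}\big]dw.$$
This is at most $C\int|\nabla p_\delta|$ for $b\le2$, and at most $CD\int|\nabla p_\delta|$ for all $b$. By (F2), $\int|\nabla p_\delta|\le\sqrt{2F/\delta}$. Also $\mathbb E|b_1-b_2|+D\,\mathbb E(b_2-2)_+\le C/\sqrt D$. Integrating from $b_1$ to $b_2$ gives
$$\sum_\ell\int_{S_\ell}|p_\delta*\psi_{r_\ell}-p_\delta*\gamma_{r_\ell^2/D}|\le C\sqrt{F/(\delta D)}.$$
With $\delta=D^{-3/4}$, the last two steps give the stated bound. ■

From now on $u_\ell:=u_*+\delta+r_\ell^2/D$, which lies in $[1/U,U]$ for large $n$. Define the sample sums
$$N_{\mathcal S,\rho}(z):=\frac1{2n}\sum_{s\in\mathcal S}\psi_\rho(z-[W_s]).$$

**Lemma 19** *On $\{|\ell_*|\le\Gamma D\}$, for $\mathcal S=\mathcal A$ or $\mathcal S=\mathcal S_T$, and with $\ell=\ell_*$,*
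$$\tfrac23\,q_{\mathcal S,u_\ell}(Z_*)-o_p(q^*)\le N_{\mathcal S,r_\ell}(Z_*)\le2\,q_{\mathcal S,u_\ell}(Z_*)+o_p(q^*).$$

**Proof.** Let $\hat N$ be $N$ with its $s$-th term multiplied by $\chi_s/\sqrt\varepsilon$. For the sets $\mathcal A$ and $\mathcal S_t$, the function $\hat N$ is $\Theta$ measurable. Given $X$, it has mean $N$. Since $n=mV\varepsilon^{-K}$, its conditional variance at radius $r_\ell$ is at most
$$\frac{\sup\psi_{r_\ell}}{2n\sqrt\varepsilon}\,N\le\frac{\eta_n}{V\,\mathrm{vol}(r_\ell)}\,N,\qquad\eta_n:=CD^{K/2}\sqrt\varepsilon.\tag{14}$$
Here $\eta_n$ is smaller than any power of $1/D$.

The $\chi_s$ are independent of $(X,T,Z_*)$. By Chebyshev's inequality and a union bound, w.h.p. for all $|\ell|\le\Gamma D$ and both sets in the statement,
$$|\hat N-N|(Z_*)\le\tfrac12N(Z_*)+D^2\eta_n/(V\,\mathrm{vol}(r_\ell)).\tag{15}$$
At $\ell=\ell_*$ the last term is $o_p(q^*)$, by (10) and Lemma 16 i.

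For $z\in S_\ell$, let $\Delta(z)$ be the maximum of $|\hat N_{\mathcal S,r_\ell}(z)-q_{\mathcal S,u_\ell}(z)|$ over $\mathcal S\in\{\mathcal A,\mathcal S_{n+1},\dots,\mathcal S_{2n}\}$. Put $\Delta=0$ elsewhere. By (9), (15) and Lemma 16 i, it is enough to show that $\mathbb E\int\Delta=O(D^{-1/9})$. Write
$$\hat N-q_{\mathcal S,u_\ell}=\big(\hat N-\mathbb E[N|\Theta]\big)+\big(\mathbb E[N|\Theta]-q_{\mathcal S,u_*}*\psi_{r_\ell}\big)+\big(q_{\mathcal S,u_*}*\psi_{r_\ell}-q_{\mathcal S,u_\ell}\big)=:\mathrm I+\mathrm{II}+\mathrm{III}.$$

*Term I.* It equals $\mathbb E[\hat N-N|\Theta]$. Jensen's inequality, Doob's inequality in $t$ and (14) give
$$\mathbb E\int\max_{\mathcal S}\mathrm I^2\le C\eta_n/(V\,\mathrm{vol}(r_\ell)).$$
By (10), $S_\ell$ has Lebesgue measure at most $CV\,\mathrm{vol}(r_\ell)$. By Cauchy–Schwarz, the total contribution is $O(D\sqrt{\eta_n})$.

*Term II.* For every $\mathcal S$, it is bounded in absolute value by $\mathbb E\big[|\psi_{r_\ell}(z-[W_T])-\psi_{r_\ell}(z-Z_*)|\,\big|\,\Theta\big]$. The expected integral of this is at most $C\sqrt D\,\mathbb E|[W_T]-Z_*|\le CD^{-2}$. The total contribution is $O(1/D)$.

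*Term III.* Let $p$ be the density of $Z_*$ given $(\Theta,T,\mu_T)$. For every $\mathcal S$,
$$|\mathrm{III}|\le\mathbb E\big[|p*\psi_{r_\ell}-p*\gamma_{\delta+r_\ell^2/D}|\,\big|\,\Theta\big].$$
Apply Lemma 18 conditionally. By Lemma 14 i, $\mathbb EF\le C\log D$, so the contribution is $O(D^{-1/8}\log^{3/2}D)$. ■

**Proof of Proposition 12.** By stationarity, we may put the forecast origin at $T$, conditionally on $T>n$, and use the dates $T-n\le s<T$. Write $M$, $M^A$ and $R$ for the corresponding quantities. Given $\eta>0$, choose $\tau$ and then $\Gamma$ so that $\tau_T\le\tau$ and $|\ell_*|\le\Gamma D$ outside an event of probability $\eta+o(1)$. We work where both hold and $T>n$.

W.h.p., $|W_s-W_T|$ and $|[W_s]-Z_*|$ differ by at most $1/D$ for all $s$. Fix an integer $i\ge e^{2\Gamma}(4\tau+1)$. For large $n$, raising the index of $\rho_\ell$ by $i$ increases $\rho_\ell^2$ by at least $4\tau+1$ whenever $\ell\ge-\Gamma D$. Put
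$$\rho':=\rho_{\ell_*+j},\qquad r:=\varepsilon\rho_{\ell_*+j+i},\qquad\rho'':=\rho_{\ell_*+j+2i}.$$
Using (5) and $n\varepsilon^K=mV$,
$$M(r)\ge2mV\,\mathrm{vol}(\rho')\,N_{\mathcal S_T,\rho'}(Z_*)-C\varepsilon^KD^{K/2},$$
$$M^A(r)\le2mV\,\mathrm{vol}(\rho'')\,N_{\mathcal A,\rho''}(Z_*).$$
The subtracted term accounts for $s=T$ and is $o(m)$.

By (10) and Lemmata 17 and 19, the first inequality gives $M(r)\ge m(ce^j-o_p(1))$ outside a further event of probability $\eta+o(1)$. Here $c$ does not depend on $j$. Fix $j$ with $ce^j\ge2$. Outside the exceptional events, w.h.p. $M(r)\ge m$, and hence
$$R\le r\le C\varepsilon\sqrt D\le\bar R.$$
By (10), Lemma 15, and Lemma 19 with $j+2i$ in place of $j$, the second inequality then gives $M^A(R)\le M^A(r)=o_p(m)$. Since $\eta$ is arbitrary, both parts follow. ■

### A.3 Proof of Corollary 7

Shift the forecast origin to time zero, so that the target distribution does not depend on $n$. By Theorem 6, every subsequence has a further subsequence along which, a.s., the estimated distribution function converges at all rational points. Along it, the estimated law converges weakly a.s.

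The limiting distribution function is continuous, so convergence is uniform over orthants. It is also uniform over uniformly bounded equicontinuous families (Dudley, 2002, Corollary 11.3.4). Bounded convergence gives the first claim. The second follows from
$$0\le P\hat f_n(Y_n)-\inf_{f\in\mathfrak F}Pf(Y_n)\le2\sup_{f\in\mathfrak F}|\hat P_nf-Pf(Y_n)|+1/n.\qquad■$$
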